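# Distributed Detection with Feedback under Expected Cost Constraints: Budget Thresholds at log\* n and log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far feedback can improve the Stein-exponents that Bounhar, Sarkiss, and Wigger obtained for distributed detection with a sublinear cost budget. We replace their one-way channel by an arbitrary two-way discrete memoryless channel (DMC) in which only joint silence is free. The expected total cost of the two terminals is at most $C_n$, where $C_n\to\infty$ and $C_n=o(n)$. The sources are finite and i.i.d., the alternative has full support, and the sensor's observation is not constant under the null hypothesis.

The one-way formulas remain exact unless the forward direction is fully-connected and the budget applies under both hypotheses. In that case the Stein-exponent takes one of two values: the one-way exponent, or the one-way exponent without the constraint under the alternative. When these differ, there are four regimes. The larger value is attained for every budget, from a threshold $(1-\epsilon)\log^* n/\sigma$ on, from a threshold $(1-\epsilon)\ln n/\rho$ on, or for no sublinear budget. Here $\log^*$ is the iterated logarithm, $\epsilon$ is the permitted type-I error probability, and the regime and the constants $\sigma,\rho$ are given by single-letter expressions. Both thresholds are sharp, and all four regimes occur with a binary symmetric forward channel.

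## I. Introduction

A sensor and a decision center each observe $n$ samples of a pair of sources, whose law is $P_{UV}$ under hypothesis $\mathcal H=0$ and $Q_{UV}$ under $\mathcal H=1$. After some communication, the decision center guesses $\mathcal H$. The Stein-exponent is the best exponential decay rate of the missed-detection (type-II) probability when the false-alarm (type-I) probability is asymptotically at most $\epsilon$.

The study of this problem over noiseless links began with [1], [2]. For a sublinear number of bits and $Q_{UV}>0$, Shalaby and Papamarcou [3] showed that Han's one-bit scheme is optimal. Its exponent, denoted $E_1$ below, is not increased by interaction [4]. Noisy channels at positive rates were treated in [5], [6].

Bounhar, Sarkiss, and Wigger [7] considered a one-way DMC with a sublinear cost budget $C_n$. They found that partially-connected DMCs achieve $E_1$. A fully-connected DMC is useless if the budget must hold almost surely. If it holds in expectation under $\mathcal H=0$, the exponent is $\min\{E_1,E_2\}$, and if it holds in expectation under both hypotheses, the exponent is $\min\{E_1,E_2,E_3\}$; see (3) below. None of these answers depends on $\epsilon$ or on the growth rate of $C_n$. Adamou and Wigger [8] obtained the same exponents under a covertness constraint. They also reported a repairable gap in one of the earlier converse proofs. Our converses do not rely on those proofs.

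The term $E_3$ appears because the sensor cannot afford a long alarm on the observations it typically makes under $\mathcal H=1$. Feedback suggests a remedy: send a short alarm, and repeat it at greater length only if its arrival is in doubt. A short exchange cannot make an error exponentially unlikely in $n$ unless it makes it impossible. The sensor therefore needs an error-free confirmation, and keeping such confirmations available may consume resources under $\mathcal H=0$.

In this work we resolve this tradeoff for every finite two-way DMC in which only joint silence is free. The model includes noisy output feedback and coded return links, with the transmissions of both terminals charged to the budget. We assume $Q_{UV}>0$ and that $P_U$ is not a point mass.

Theorem 1 shows that feedback can at most remove $E_3$ from the minimum. Theorem 2 determines exactly when it does. Depending on the channel, and on whether $P_V=Q_V$, this takes any diverging budget, a budget of order $\log^* n$, a budget of order $\ln n$, or more than any sublinear budget. The two thresholds are proportional to $1-\epsilon$. So, whenever $E_3<\min\{E_1,E_2\}$, the strong converse can fail in these two regimes.

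Several ingredients have precedents.

- Rare and expensive retransmissions, and the towers of exponentials they produce, are known for Gaussian channels with ideal feedback [9], [10]. The converse in [10] also loses one exponential per step.
- Noisy feedback was studied for error exponents in [11], [12] and for zero-error communication in [13].
- Giving up with probability $\epsilon$ to save expected resources is standard in variable-length coding; see [14].

Our main converse is a noisy version of the cut-and-paste argument of communication complexity [15]. It combines the decision center's view from a run under $\mathcal H=0$ with the sensor's view from a run under $\mathcal H=1$. To reach the $\log^* n$ bound, we restart the second run whenever it can no longer explain the sensor's view, and we show that each restart costs at most one exponential.

*Notation:* Divergences are in nats. We write $\log^* t$ for the least $j\ge0$ such that $\exp^{(j)}(1)\ge t$, where $\exp^{(j)}$ is the $j$-fold iterate of $\exp$. The set $\mathcal T_\mu(F)$ contains the sequences, of a length clear from context, whose type is within $\mu$ of the probability mass function (pmf) $F$ in every entry. The $n$-fold product of $F$ is $F^n$, and $\pi\ll F$ denotes inclusion of supports.

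## II. Distributed Detection over a Two-Way Channel

### A. Problem Setup

The sensor observes $U^n$ and the decision center observes $V^n$. The pairs $(U_i,V_i)$ are i.i.d. on a finite alphabet, with pmf $P_{UV}$ if $\mathcal H=0$ and $Q_{UV}$ if $\mathcal H=1$. As in [3], [7], we assume $Q_{UV}>0$. We also assume that $P_U$ is not a point mass, which serves only to let the sensor extract a coin toss from its data.

The terminals use a two-way DMC with finite alphabets $n$ times. If the sensor sends $x\in\mathcal X$ and the decision center sends $w\in\mathcal W$, then with probability $\Gamma_{x,w}(y,z)$ the decision center receives $y$ and the sensor receives $z$. For an input pair $a=(x,w)$, the marginals of $\Gamma_a$ are $\Gamma^Y_a$ and $\Gamma^Z_a$, and its conditionals are $\Gamma_a(\cdot|y)$ and $\Gamma_a(\cdot|z)$. A code consists of deterministic maps

$$X_i=f_i(U^n,Z^{i-1}),\qquad W_i=h_i(V^n,Y^{i-1}),\qquad \hat{\mathcal H}=g(V^n,Y^n).\tag{1}$$

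The setup of [7] is the case $|\mathcal W|=|\mathcal Z|=1$. Passive noisy feedback is the case $|\mathcal W|=1$.

Both input alphabets contain a symbol $0$, called silence, and $|\mathcal X|\ge2$. The cost function $c(x,w)\ge0$ vanishes exactly at $\mathbf 0=(0,0)$. Its smallest positive value is $c_{\min}$ and its largest is $c_{\max}$. With $K=\sum_{i=1}^n c(X_i,W_i)$, the resource constraint under hypothesis $\mathsf H$ is

$$\mathbb E[K\mid\mathcal H=\mathsf H]\le C_n,\qquad\text{where } C_n\to\infty,\quad C_n/n\to0.\tag{2}$$

Let $\alpha_n=\Pr[\hat{\mathcal H}=1\mid\mathcal H=0]$ and $\beta_n=\Pr[\hat{\mathcal H}=0\mid\mathcal H=1]$.

**Definition 1.** Fix $\epsilon\in[0,1)$ and $\{C_n\}$. The Stein-exponent $\theta^\star_{\rm both}$ is the supremum of $\liminf_n-\frac1n\ln\beta_n$ over code sequences that satisfy $\limsup_n\alpha_n\le\epsilon$ and obey (2) under both hypotheses. If (2) is required only for $\mathsf H=0$, we write $\theta^\star_{\mathcal H=0}$.

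**Definition 2.** The channel is *forward fully-connected* if, for every $w$, the support of $\Gamma^Y_{x,w}$ does not depend on $x$.

### B. Results

Let $\Delta=\max_x D(\Gamma^Y_{\mathbf 0}\|\Gamma^Y_{x,0})$, and let $\hat x$ be a maximizer. The three exponents of [7] are

$$E_1=\min_{\substack{\pi_U=P_U\\ \pi_V=P_V}}D(\pi_{UV}\|Q_{UV}),\qquad E_2=D(P_V\|Q_V)+\Delta,\qquad E_3=\min_{\substack{\pi_U=Q_U\\ \pi_V=P_V}}D(\pi_{UV}\|Q_{UV}).\tag{3}$$

We abbreviate

$$\overline\theta=\min\{E_1,E_2\},\qquad \underline\theta=\min\{E_1,E_2,E_3\}.$$

The first theorem limits what any form of feedback can achieve in this model.

**Theorem 1.** In the setup of Section II-A:

1. If the channel is not forward fully-connected, then $\theta^\star_{\rm both}=\theta^\star_{\mathcal H=0}=E_1$.
2. Otherwise, $\theta^\star_{\mathcal H=0}=\overline\theta$ and $\underline\theta\le\theta^\star_{\rm both}\le\overline\theta$.

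*Proof:* Achievability follows from the one-way schemes of [7].

In Part 1, some $w$ makes the DMC $x\mapsto\Gamma^Y_{x,w}$ partially-connected. By [7, Theorem 1], any diverging sublinear number of uses of such a DMC achieves $E_1$. We use it $\lfloor C_n/c_{\max}\rfloor$ times.

In Part 2, the decision center stays silent. By [7, Theorem 4], the DMC $x\mapsto\Gamma^Y_{x,0}$ achieves $\overline\theta$ when (2) holds under $\mathcal H=0$, and $\underline\theta$ when it holds under both hypotheses.

The converses are proved in Appendix A. ∎

**Remark 1 (Almost-sure constraints).** If the channel is forward fully-connected and $K\le C_n$ must hold with probability one under both hypotheses, the Stein-exponent is the local exponent $D(P_V\|Q_V)$, as it is without feedback. This is also shown in Appendix A.

## III. Expected Resource Constraints under Both Hypotheses

It remains to locate $\theta^\star_{\rm both}$ in $[\underline\theta,\overline\theta]$. This interval can account for the entire exponent. For example, if $V$ is constant, then $\underline\theta=0$ and $\overline\theta=\min\{D(P_U\|Q_U),\Delta\}$. Throughout this section the channel is forward fully-connected.

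### A. Channel Parameters

Suppose the terminals send $a_0=(x_0,w_0)$ when both believe $\mathcal H=0$, and $a_1=(x_1,w_1)$ when both believe $\mathcal H=1$. If the decision center has missed an alarm, the actual input is $(x_1,w_0)$. The output statistics that are then possible, and that look normal to the decision center, form the set

$$\Pi(a_0,a_1)=\{\pi_{YZ}:\ \pi_{YZ}\ll\Gamma_{x_1,w_0},\ \ \pi_Y=\Gamma^Y_{a_0}\}.$$

This set is compact, and it is nonempty by Definition 2. Define

$$d(a_0,a_1)=\min_{\pi\in\Pi(a_0,a_1)}D(\pi_Z\|\Gamma^Z_{a_1})\in[0,\infty].\tag{4}$$

Thus $d(a_0,a_1)=0$ means that, after a missed alarm, each terminal can still see exactly the statistics it expects. Define further

$$\mathcal Y^*(a_0,a_1)=\{y:\ \Gamma_{x_1,w_0}(y,z)\,\Gamma^Z_{a_1}(z)=0\text{ for all }z\},\qquad q(a_0,a_1)=\Gamma^Y_{a_0}\big(\mathcal Y^*(a_0,a_1)\big).\tag{5}$$

Every $\pi\in\Pi(a_0,a_1)$ gives mass at least $q(a_0,a_1)$ to the symbols $z$ with $\Gamma^Z_{a_1}(z)=0$. Equality is attained by pairing each $y$ in the support of $\Gamma^Y_{a_0}$ with one $z$ such that $\Gamma_{x_1,w_0}(y,z)>0$, chosen with $\Gamma^Z_{a_1}(z)>0$ whenever $y\notin\mathcal Y^*(a_0,a_1)$. In particular, $d(a_0,a_1)=\infty$ if and only if $q(a_0,a_1)>0$.

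The result depends on three numbers:

$$d_0=\max_{a_1}d(\mathbf 0,a_1),\qquad \rho=\max_{a_0\ne\mathbf 0,\ a_1}\frac{d(a_0,a_1)}{c(a_0)},\qquad \sigma=\max_{a_0\ne\mathbf 0,\ a_1}\frac{q(a_0,a_1)}{c(a_0)}.$$

Notice that $\rho=\infty$ if and only if $\sigma>0$.

### B. Results

**Theorem 2.** Consider the setup of Section II-A with a forward fully-connected channel.

1. If $d_0>0$, or if $\rho=\infty$ and $P_V\ne Q_V$, then $\theta^\star_{\rm both}=\overline\theta$.

2. If $d_0=0$, $\rho=\infty$, and $P_V=Q_V$, then
$$\theta^\star_{\rm both}=\begin{cases}\overline\theta&\text{if }\displaystyle\liminf_{n\to\infty}\frac{C_n}{\log^* n}\ge\frac{1-\epsilon}{\sigma},\\[2mm] \underline\theta=0&\text{otherwise.}\end{cases}$$

3. If $d_0=0$ and $0<\rho<\infty$, then
$$\theta^\star_{\rm both}=\begin{cases}\overline\theta&\text{if }\displaystyle\liminf_{n\to\infty}\frac{C_n}{\ln n}\ge\frac{1-\epsilon}{\rho},\\[2mm] \underline\theta&\text{otherwise.}\end{cases}$$

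4. If $d_0=\rho=0$, then $\theta^\star_{\rm both}=\underline\theta$.

*Proof:* By Theorem 1, it suffices to achieve $\overline\theta$ where this value is claimed, and to prove the upper bound $\underline\theta$ elsewhere. These two tasks are carried out in Appendices B and C. ∎

The four cases are exhaustive. Theorems 1 and 2 therefore give the Stein-exponent for every channel, budget sequence, and $\epsilon$ in our model.

**Corollary 3 (Failure of the strong converse).** Suppose $E_3<\min\{E_1,E_2\}$. In Case 3, let $C_n=\lambda\ln n$ with $0<\lambda<1/\rho$. Then $\theta^\star_{\rm both}$, as a function of $\epsilon$, jumps from $\underline\theta$ to $\overline\theta$ at $\epsilon=1-\lambda\rho$. The same holds in Case 2 with $\log^* n$ and $\sigma$ in place of $\ln n$ and $\rho$.

**Corollary 4 (Ideal and fully noisy feedback).** With noiseless output feedback ($Z=Y$ and $\mathcal W=\{0\}$), we have $\theta^\star_{\rm both}=\overline\theta$. If all entries of $\Gamma$ are positive, then $\theta^\star_{\rm both}=\underline\theta$.

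*Proof:* In the first situation $d_0=\Delta$. Either Case 1 applies, or $\Delta=0$, in which case $E_2\le E_3$ and $\underline\theta=\overline\theta$. In the second situation, the product of $\Gamma^Y_{a_0}$ and $\Gamma^Z_{a_1}$ lies in $\Pi(a_0,a_1)$, so Case 4 applies. ∎

### C. Examples

Let the forward channel be binary symmetric with crossover probability $p\in(0,\frac12)$. Let $c(x,w)=x+\mathbb 1\{w\ne0\}$, let $V$ be constant, and let $P_U\ne Q_U$. Without feedback the Stein-exponent is $0$, whereas $\overline\theta>0$.

*A separate return link.* Let $Z\in\{+,-\}$ be produced from $W$ by an independent DMC $\Psi$. Then $d(a_0,a_1)=-\ln\Psi_{w_1}(\operatorname{supp}\Psi_{w_0})$. Moreover, $q(a_0,a_1)$ is $1$ if the supports of $\Psi_{w_0}$ and $\Psi_{w_1}$ are disjoint, and $0$ otherwise. Theorem 2 gives the following table.

| Return inputs | Silence is received as | Other inputs are received | Case | Budget needed for a positive exponent |
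|---|---|---|---|---|
| $0,+$ | $-$ | correctly | 1 | any $C_n\to\infty$ |
| $0,+,-$ | a fair coin | correctly | 2 | $(1-\epsilon)\log^* n$ |
| $0,+$ | a fair coin | correctly | 3 | $(1-\epsilon)\log_2 n$ |
| $0,+,-$ | a fair coin | flipped with probability in $(0,1)$ | 4 | no sublinear budget suffices |

*Erased output feedback.* Let $\mathcal W=\{0\}$, and let $Z$ be a copy of $Y$ that is erased with probability $\nu\in(0,1)$. The marginals $\pi_Z$ allowed in (4) are those with $\pi_Z(y)\le\Gamma^Y_{a_0}(y)$ for $y\in\{0,1\}$. Case 1 thus applies if $(1-\nu)(1-p)>p$, and Case 4 otherwise. Unlike the dichotomy in [7], this distinction cannot be read off the transition diagram.

*One-sided output feedback.* In the previous example, assume $(1-\nu)(1-p)>p$, and additionally erase every output $Y=1$. The only constraint is now $\pi_Z(0)\le\Gamma^Y_{a_0}(0)$. Hence $d_0=0$, and Case 3 applies with $\rho=D\big(\mathrm{Bern}(p)\,\|\,\mathrm{Bern}((1-\nu)(1-p))\big)$.

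## IV. Summary

For the sources and channels of Section II-A, feedback can improve the expected-cost exponents of [7] only by removing the term $E_3$. When this term is the bottleneck, the budget needed to remove it is arbitrarily slowly growing, iterated-logarithmic, logarithmic, or not sublinear, and we found the exact constants in the two middle cases. The analysis charges the decision center for its transmissions. A decision center that can transmit at a positive rate for free is not covered.

## Appendix A: Converse Proof of Theorem 1

In the converse proofs, $u$ and $v$ denote whole source sequences. Probability and expectation given $(U^n,V^n)=(u,v)$ are written $\mathsf P_{u,v}$ and $\mathsf E_{u,v}$; they do not depend on the hypothesis. The smallest positive entry of $\Gamma$ is $\gamma$. All statements are for sufficiently large $n$.

### A. Preliminaries

We use two standard facts about pmfs on a finite alphabet [16].

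- *Stein's lemma with strong converse.* If $F^n(\mathcal D_n)$ is bounded away from zero, then $\tilde F^n(\mathcal D_n)\ge e^{-nD(F\|\tilde F)-o(n)}$.
- *Blowing-up lemma.* If $F^n(\mathcal D_n)\ge e^{-o(n)}$, then for some $l_n=o(n)$ the Hamming $l_n$-neighborhood of $\mathcal D_n$ has $F^n$-probability tending to one.

The first lemma is the argument of [3].

**Lemma 1.** Fix $\zeta_n\to0$. Uniformly over product sets with $P_{UV}^n(\mathcal A\times\mathcal B)\ge e^{-n\zeta_n}$, we have $Q^n_{UV}(\mathcal A\times\mathcal B)\ge e^{-nE_1-o(n)}$.

*Proof:* For each $n$, take such a set of least $Q_{UV}^n$-probability. Blow up $\mathcal A$ and $\mathcal B$ by $l_n=o(n)$ to sets $\mathcal A'$ and $\mathcal B'$ whose probabilities under $P_U^n$ and $P_V^n$ tend to one. If $\pi$ attains $E_1$, then $\pi^n(\mathcal A'\times\mathcal B')\to1$. By Stein's lemma, $Q_{UV}^n(\mathcal A'\times\mathcal B')\ge e^{-nE_1-o(n)}$.

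Every point of $\mathcal A'\times\mathcal B'$ differs in at most $2l_n$ positions from a point of $\mathcal A\times\mathcal B$. A Hamming ball of this radius has $e^{o(n)}$ points. Since $Q_{UV}>0$, their probabilities differ by factors $e^{o(n)}$. ∎

Next, fix a code, sources $(u,v)$, and a function $\phi(y^n,z^n)\ge0$. Extend $\phi$ to all shorter histories by

$$\phi(y^{i-1},z^{i-1})=\sum_{y_i,z_i}\Gamma_{f_i(u,z^{i-1}),\,h_i(v,y^{i-1})}(y_i,z_i)\,\phi(y^i,z^i).\tag{6}$$

Its value at the empty history is $\mathsf E_{u,v}[\phi]$.

**Lemma 2 (Change of measure).** Let $(Y_i,Z_i)$ be any process adapted to a filtration $\{\mathcal F_i\}$, with conditional pmf $\pi_i$ given $\mathcal F_{i-1}$. Set

$$\ell_i=\frac{\Gamma_{f_i(u,Z^{i-1}),\,h_i(v,Y^{i-1})}(Y_i,Z_i)}{\pi_i(Y_i,Z_i)},\qquad L_i=\prod_{t\le i}\ell_t.$$

Then $L_i\,\phi(Y^i,Z^i)$ is a supermartingale. In particular,

$$\mathsf P_{u,v}[\hat{\mathcal H}=0]\ge\mathbb E\big[L_n\mathbb 1\{g(v,Y^n)=0\}\big].\tag{7}$$

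*Proof:* The conditional mean of $\ell_i\phi(Y^i,Z^i)$ is the sum in (6) restricted to the support of $\pi_i$. For (7), take $\phi=\mathbb 1\{g(v,y^n)=0\}$. ∎

Now fix codes with $\limsup_n\alpha_n\le\epsilon$ that obey (2) under $\mathcal H=0$. Fix $0<\eta<(1-\epsilon)/3$ and define

$$T=\frac{C_n}{1-\epsilon-3\eta},\qquad T'=\frac{T}{c_{\min}},\qquad \mathcal E=\{\hat{\mathcal H}=0,\ K\le T\}.$$

On $\mathcal E$, at most $T'=o(n)$ input pairs are nonzero. Markov's inequality gives

$$\Pr[\mathcal E\mid\mathcal H=0]\ge(1-\epsilon-\eta)-(1-\epsilon-3\eta)=2\eta.\tag{8}$$

Consequently, the set $\mathcal B_n=\{v:\max_u\mathsf P_{u,v}[\mathcal E]\ge\eta\}$ satisfies

$$P_V^n(\mathcal B_n)\ge\eta.\tag{9}$$

### B. Upper Bound $E_1$

Realize the channel by independent variables $\omega_i(a)\sim\Gamma_a$, so that $(Y_i,Z_i)=\omega_i(X_i,W_i)$. For fixed $\omega$, an input sequence $a^n=(x^n,w^n)$ determines $(y^n,z^n)$. The source pairs that produce $a^n$ and the decision $0$ therefore form the product set

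$$\{u: f_i(u,z^{i-1})=x_i\ \forall i\}\times\{v: h_i(v,y^{i-1})=w_i\ \forall i,\ \ g(v,y^n)=0\}.$$

Only $e^{o(n)}$ input sequences cost at most $T$. By (8), with probability at least $\eta$ over $\omega$, the union of their product sets has $P_{UV}^n$-probability at least $\eta$. For every such $\omega$, Lemma 1 applies to one of these sets. Hence $\beta_n\ge\eta\, e^{-nE_1-o(n)}$.

### C. Upper Bound $E_2$

Let the channel be forward fully-connected. Take $v\in\mathcal B_n$, a sequence $u_0$ with $\mathsf P_{u_0,v}[\mathcal E]\ge\eta$, and an arbitrary sequence $u$. Run the code on $(u_0,v)$. Denote its input pairs by $A_i$, and the decision center's inputs and outputs by $W_i$ and $Y_i$. Alongside this run, set $X_i=f_i(u,Z^{i-1})$ and draw $Z_i\sim\Gamma_{X_i,W_i}(\cdot|Y_i)$. This is well defined by Definition 2.

In Lemma 2 we then have

$$\ell_i=\Gamma^Y_{X_i,W_i}(Y_i)\big/\Gamma^Y_{A_i}(Y_i)\in[\gamma,1/\gamma].$$

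The conditional mean of $-\ln\ell_i$ is at most $\Delta$ if $A_i=\mathbf 0$, and at most $\ln(1/\gamma)$ otherwise. By Chebyshev's inequality, $-\ln L_n$ exceeds the sum of these conditional means by more than $n^{2/3}$ with probability $O(n^{-1/3})$. Restricting (7) to the event $\mathcal E$ of the run on $(u_0,v)$ gives

$$\mathsf P_{u,v}[\hat{\mathcal H}=0]\ge\tfrac\eta2\,\gamma^{T'}e^{-n\Delta-n^{2/3}}.$$

By (9) and Stein's lemma, $Q_V^n(\mathcal B_n)\ge e^{-nD(P_V\|Q_V)-o(n)}$. Thus $\beta_n\ge e^{-nE_2-o(n)}$, which completes the proof of Theorem 1.

For Remark 1, notice that the constructed $(Y^n,Z^n)$ always has positive $\mathsf P_{u,v}$-probability. Since $Q_{UV}>0$, the almost-sure constraint allows at most $T'$ nonzero pairs $(X_i,W_i)$. On $\mathcal E$ we then have $L_n\ge\gamma^{2T'}$, so the term $\Delta$ disappears. The resulting bound is achieved by a local test.

## Appendix B: Achievability Proof of Theorem 2

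### A. Common Structure

We may assume $\underline\theta<\overline\theta$. Then $P_U\ne Q_U$, because $E_3<E_1$. Also $\Delta>0$, because $D(P_V\|Q_V)\le E_3<E_2$. Fix $\epsilon'\in(\epsilon,1)$ in Cases 2 and 3, and let $\epsilon'=0$ in Case 1. Let $\mu>0$ be sufficiently small.

*Modes.* Choose $\mathcal I_n\subseteq\mathcal T_\mu(P_U)$ with $P_U^n(\mathcal I_n)\to\epsilon'$, and let it be empty in Case 1. Such a set exists because the largest atom of $P_U^n$ tends to zero. The sensor is *idle* if $U^n\in\mathcal I_n$, *normal* if $U^n\in\mathcal T_\mu(P_U)\setminus\mathcal I_n$, and *alarmed* otherwise.

The alarmed mode is exponentially unlikely under $\mathcal H=0$, and the other two modes are exponentially unlikely under $\mathcal H=1$. These events add only $o(1)$ to the expected costs.

*Calls.* A *window* is a block of channel uses in which the decision center is silent and the sensor either is silent or *calls* by repeating $\hat x$. The decision center *hears a call* if its outputs lie outside $\mathcal T_\mu(\Gamma^Y_{\mathbf 0})$. There is a $\kappa\in(0,1]$ such that, in a window of large length $k$, false and missed calls each have conditional probability at most $e^{-\kappa k}$ given the past.

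*Decision.* Each scheme has a preamble of length $o(n)$, made up of windows and *probe* slots. The remaining channel uses form the *final window*. A normal sensor never calls. The decision center is *content* until it hears a call or one of its checks fails. It declares $\hat{\mathcal H}=0$ if and only if it is content at the end and $V^n\in\mathcal T_\mu(P_V)$.

Besides the cost constraint, we verify two properties for each scheme.

- **(P1)** If the sensor is normal and $V^n\in\mathcal T_\mu(P_V)$, the decision center ends content with probability $1-o(1)$.
- **(P2)** If the sensor is alarmed and the decision center is content after the preamble, then almost surely the sensor calls in the final window.

*Analysis of $\alpha_n$:* Property (P1) gives $\limsup_n\alpha_n\le\epsilon'$.

*Analysis of $\beta_n$:* Property (P2) gives

$$\beta_n\le Q_{UV}^n\big(\mathcal T_\mu(P_U)\times\mathcal T_\mu(P_V)\big)+Q_V^n\big(\mathcal T_\mu(P_V)\big)\cdot\Pr[\text{a call in the final window is missed}].$$

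By the method of types, the exponents of the two terms tend to $E_1$ and $E_2$ as $\mu\to0$. A diagonal argument, in which $\mu\downarrow0$ and (in Cases 2 and 3) $\epsilon'\downarrow\epsilon$ slowly with $n$, then achieves $\overline\theta$.

### B. Case 1 with $d_0>0$, and Case 3

In Case 1, let $a_0=\mathbf 0$ and let $a_1$ attain $d_0$. In Case 3, let $(a_0,a_1)$ attain $\rho$. Before choosing $\mu$, fix a finite $\bar d$ with $0<\bar d<d(a_0,a_1)$. In Case 3, take it close enough to $d(a_0,a_1)$ that

$$(1-\epsilon')\,c(a_0)/\bar d<(1-\epsilon)/\rho.\tag{10}$$

Let $m=\lceil\sqrt{\min\{C_n,\ln n\}}\rceil$. The stage lengths $k_1<\dots<k_J$ run from $k_1=m$ to $k_J=\lceil\ln n/\bar d\rceil$. In Case 1 they are consecutive integers, and in Case 3 we take $J=2$. In both cases $k_{j+1}\le k_j^3$ for large $n$. Stage $j$ consists of a window of length $Rk_j$, where $R=\lceil\bar d/\kappa\rceil$, followed by $k_j$ probes.

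*Sensor:* A normal sensor sends $x_0$ in all probes. An idle sensor calls in the first window and is otherwise silent. An alarmed sensor calls in every window, including the final one, and sends $x_1$ in all probes, until it is *released*. After that it is silent. It is released at the end of stage $j$ if its probe outputs $z^{k_j}$ satisfy

$$\prod_{i=1}^{k_j}\Gamma_{x_1,w_0}(y_i,z_i)=0\qquad\text{for all }y^{k_j}\in\mathcal T_\mu(\Gamma^Y_{a_0}).\tag{11}$$

*Decision center:* In the probes of stage $j$, it sends $w_1$ if it heard a call in that stage. Otherwise it sends $w_0$ if it is content, and $0$ if it is not. While content, it checks that its probe outputs lie in $\mathcal T_\mu(\Gamma^Y_{a_0})$.

For a normal sensor, the probability of a first failure in stage $j$ is exponentially small in $k_j$. Summing over $j$ and adding the final window proves (P1). A decision center that is content after stage $j$ has sent $w_0$ and received typical outputs, which almost surely rules out (11). This proves (P2).

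*Analysis of cost constraint:* Suppose an alarmed sensor's call is heard in stage $j$, so that the probe inputs are $a_1$. If (11) fails, the type of $z^{k_j}$ is the $Z$-marginal of some $\pi\ll\Gamma_{x_1,w_0}$ whose $Y$-marginal is within $\mu$ of $\Gamma^Y_{a_0}$. By compactness and lower semicontinuity, the minimum of $D(\pi_Z\|\Gamma^Z_{a_1})$ over such $\pi$ exceeds $\bar d$ for small $\mu$. So (11) fails with probability at most $e^{-\bar dk_j}$. Allowing for a missed call, the sensor is still unreleased after stage $j$ with probability at most $2e^{-\bar dk_j}$.

After the release, the decision center is not content and transmits only following a false call. The expected cost in the alarmed mode is therefore at most

$$c_{\max}\Big[(R+1)m+\sum_{j}\big(2(R+1)k_j^3+k_j\big)e^{-\bar dk_j}+2ne^{-\bar dk_J}\Big]=O(m)=o(C_n).$$

This establishes (2) under $\mathcal H=1$.

In Case 1, the normal mode incurs cost only in stages with a false call. Its expected cost is $o(1)$, so (2) also holds under $\mathcal H=0$.

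In Case 3, the idle mode incurs cost in stage 2 only after a missed or false call, so its expected cost is $O(m)$. The normal mode costs $(m+k_2)c(a_0)$ with probability $1-o(1)$, and never more than $(m+k_2)c_{\max}$. Thus

$$\mathbb E[K\mid\mathcal H=0]\le\big((1-\epsilon')c(a_0)/\bar d+o(1)\big)\ln n,$$

which is at most $C_n$ by (10) and the budget condition.

### C. Case 1 with $\rho=\infty$ and $P_V\ne Q_V$

Here and in the next subsection, let $(a_0,a_1)$ attain $\sigma$, and write $q>0$ and $\mathcal Y^*$ for the quantities in (5). A probe is a *hit* if the decision center is content, sends $w_0$, and receives a symbol in $\mathcal Y^*$. It is a *warning* if an alarmed, unreleased sensor sends $x_1$ and receives a $z$ with $\Gamma^Z_{a_1}(z)=0$. By (5), whenever such a sensor sends $x_1$, almost surely

$$\text{every hit is a warning, and no warning occurs if the decision center sends }w_1.\tag{12}$$

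In the present case the preamble consists of $m=\lceil\sqrt{C_n}\rceil$ probes.

*Sensor:* A normal sensor sends $x_0$. An alarmed sensor sends $x_1$, and calls in the final window if and only if it has seen a warning.

*Decision center:* It starts out content only if $V^n\in\mathcal T_\mu(P_V)$. If content, it sends $w_0$ and checks that at least one hit occurs. Otherwise it sends $w_1$.

Property (P1) holds because $(1-q)^m\to0$, and (P2) follows from (12).

*Analysis of cost constraint:* By (12), a final call requires $U^n\notin\mathcal T_\mu(P_U)$ and $V^n\in\mathcal T_\mu(P_V)$. This is exponentially unlikely under both hypotheses, so both expected costs are $O(m)=o(C_n)$.

### D. Case 2

Fix $\bar q\in(0,q)$ with

$$(1-\epsilon')\,c(a_0)/\bar q<(1-\epsilon)/\sigma.\tag{13}$$

Let $J=\log^* n$, $M=\lceil(J+1)/\bar q\rceil$, and $k_0=m=\lceil\sqrt J\rceil$. For $1\le j\le J$, let

$$k_j=\min\big\{\lceil e^{\kappa k_{j-1}/2}\rceil,\ \lceil\sqrt n\rceil\big\}.$$

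For large $n$ this sequence is nondecreasing and $k_J=\lceil\sqrt n\rceil$. Indeed, the numbers $t_j=\kappa k_j/4$ satisfy $t_0\ge1$, and $t_j\ge(\kappa/4)e^{2t_{j-1}}\ge e^{t_{j-1}}$ as long as the cap is not reached. If it were never reached, we would have $t_J\ge n$, which is impossible.

The preamble begins with an opening window of length $m$ and $m$ opening probes. Then come $M$ rounds. Each round consists of one probe followed by $J$ windows of lengths $k_1,\dots,k_J$. The total length is $O(J^2\sqrt n)=o(n)$.

*Sensor:* A normal sensor sends $x_0$ in all probes. An idle sensor calls in the opening window and is otherwise silent. An alarmed sensor calls in the opening window and sends $x_1$ in the opening probes. If it sees no warning there, it is released and stays silent. Otherwise it sends $x_1$ in the probes of all rounds and counts the warnings among them. On the $j$-th warning, for $j\le J$, it calls in window $j$ of the current round. If a $(J+1)$-th warning occurs, it calls in the final window.

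*Decision center:* In probes it sends $w_0$ if content and $w_1$ if not, except that it stays silent during the rounds if it heard a call in the opening window. It checks that the opening probes contain a hit. After the last round, it checks that the rounds contain at least $J+1$ hits.

For a normal sensor, the probability of any false call is at most $(MJ+2)e^{-\kappa m}\to0$. The two checks succeed with probability tending to one, because $(1-q)^m\to0$ and $\bar q<q$. This proves (P1). Property (P2) follows from (12).

*Analysis of cost constraint:* Consider an alarmed sensor. If its opening call is heard, then by (12) both terminals are silent after the opening probes. The probes of the rounds thus have expected cost at most $c_{\max}Me^{-\kappa m}$.

Again by (12), the $j$-th warning of the rounds can occur only while the decision center is content. The preceding call, of length $k_{j-1}$, must then have been missed, which has probability at most $e^{-\kappa k_{j-1}}$. The calls after the opening therefore have expected cost at most

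$$c_{\max}\Big[\sum_{j=1}^Jk_je^{-\kappa k_{j-1}}+ne^{-\kappa k_J}\Big]\le c_{\max}\big[2Je^{-\kappa m/2}+ne^{-\kappa\sqrt n}\big]=o(1).$$

The alarmed mode, and likewise the idle mode, has expected cost $O(m)=o(C_n)$.

The normal mode costs $(m+M)c(a_0)$ with probability $1-o(1)$, and never more than $(m+M)c_{\max}$. Hence

$$\mathbb E[K\mid\mathcal H=0]\le\big((1-\epsilon')c(a_0)/\bar q+o(1)\big)\log^* n,$$

which is at most $C_n$ by (13) and the budget condition.

## Appendix C: Converse Proof of Theorem 2

Fix codes with $\limsup_n\alpha_n\le\epsilon$ that obey (2) under both hypotheses, and keep the notation of Appendix A. We treat Case 4, and Cases 2 and 3 when the budget condition fails. In the latter two cases we can choose $\eta,\delta>0$ so small that, for infinitely many $n$,

$$(\sigma+\delta)T\le(1-\delta)\log^* n\quad\text{(Case 2)},\qquad(\rho+\delta)T\le(1-\delta)\ln n\quad\text{(Case 3)}.\tag{14}$$

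Since Definition 1 uses a limit inferior, we may restrict attention to these blocklengths.

**Lemma 3 (Cut and paste).** There is a sequence $t_n=o(n)$ with the following property. Suppose that

$$\mathsf P_{u_0,v_0}[\mathcal E]\ge\eta,\qquad\mathsf E_{u_1,v_1}[K]\le2C_n/\eta,$$

and, in Case 2, that $v_0=v_1$. Then $\mathsf P_{u_1,v_0}[\hat{\mathcal H}=0]\ge\frac\eta2\gamma^{t_n}$.

We prove the lemma in Subsections A–C and apply it in Subsection D.

### A. The Coupled Process

For each $(a_0,a_1)$, select $\pi^{a_0,a_1}\in\Pi(a_0,a_1)$ as follows. If $d(a_0,a_1)<\infty$, take a minimizer in (4), and in particular take $\pi^{\mathbf 0,\mathbf 0}=\Gamma_{\mathbf 0}$. Otherwise take the pmf described after (5). In either case, the symbols $z$ with $\Gamma^Z_{a_1}(z)=0$ receive total mass exactly $q(a_0,a_1)$.

We generate sequences $Y^i$, $Z^i$, $\tilde Z^i$ and a string $S_i\in\mathcal Y^i$, all initially empty. The string $S_i$ is the view of a fictitious decision center that accounts for $Z^i$. At step $i$, put

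$$A_i=\big(f_i(u_0,\tilde Z^{i-1}),\ h_i(v_0,Y^{i-1})\big),\qquad B_i=\big(f_i(u_1,Z^{i-1}),\ h_i(v_1,S_{i-1})\big),$$

and proceed as follows, using fresh randomness for each draw.

1. Draw $(Y_i,Z_i)\sim\pi^{A_i,B_i}$.
2. Draw $\tilde Z_i\sim\Gamma_{A_i}(\cdot|Y_i)$.
3. If $\Gamma^Z_{B_i}(Z_i)>0$, form $S_i$ by appending to $S_{i-1}$ a symbol drawn from $\Gamma_{B_i}(\cdot|Z_i)$. Otherwise *reset* the whole string to $S_i=Y^i$.

Let $\{\mathcal F_i\}$ be the natural filtration. We record four properties.

*The run on $(u_0,v_0)$:* Given the past, $(Y_i,\tilde Z_i)$ has pmf $\Gamma_{A_i}$. So $(Y^n,\tilde Z^n)$ is a true run on $(u_0,v_0)$, and its event

$$\mathcal E=\Big\{g(v_0,Y^n)=0,\ \sum_ic(A_i)\le T\Big\}$$

has probability at least $\eta$.

*Change of measure to $(u_1,v_0)$:* Let $N_i$ count the times $t\le i$ with $(A_t,B_t)\ne(\mathbf 0,\mathbf 0)$. Apply Lemma 2 to $(Y^n,Z^n)$ with sources $(u_1,v_0)$. The input pair in the numerator of $\ell_i$ consists of the first component of $B_i$ and the second component of $A_i$. By the definition of $\Pi$, we have $\ell_i\ge\gamma$. Moreover, $\ell_i=1$ if $A_i=B_i=\mathbf 0$. Hence

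$$L_i\ge\gamma^{N_i}.\tag{15}$$

By (7), Lemma 3 follows once we show that

$$\Pr[\mathcal E,\ N_n\le t_n]\ge\eta/2.\tag{16}$$

*The run on $(u_1,v_1)$:* Let $\Phi(y^n,z^n)$ be the number of nonzero input pairs that the code uses on sources $(u_1,v_1)$ along the outputs $(y^n,z^n)$. Extend it to shorter histories by (6), with the same sources. Its initial value is at most $C'=2C_n/(\eta c_{\min})$. Define

$$r_i=\Gamma^Z_{B_i}(Z_i)\big/\pi_Z^{A_i,B_i}(Z_i).$$

We have $r_i=0$ at a reset and $r_i\ge\gamma$ otherwise. Since $d_0=0$, we also have $r_i=1$ whenever $A_i=\mathbf 0$.

After weighting by $r_i$, the outcome in which $Z_i=z$ and the symbol $y$ is appended has conditional mass at most $\Gamma^Z_{B_i}(z)\Gamma_{B_i}(y|z)=\Gamma_{B_i}(y,z)$. By (6),

$$\mathbb E\big[r_i\,\Phi(S_i,Z^i)\,\big|\,\mathcal F_{i-1}\big]\le\Phi(S_{i-1},Z^{i-1}).\tag{17}$$

*Concentration:* Let $\xi_i$ be adapted, with $|\xi_i|\le\bar\xi\,\mathbb 1\{A_i\ne\mathbf 0\}$ and $\mathbb E[\xi_i|\mathcal F_{i-1}]\le\lambda c(A_i)$ for constants $\bar\xi,\lambda\ge0$. Then

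$$\Pr\Big[\mathcal E,\ \sum_i\xi_i>(\lambda+\delta)T\Big]\le\frac{\bar\xi^{\,2}T'}{(\delta T)^2}\to0.\tag{18}$$

To see this, notice that $A_i$ is $\mathcal F_{i-1}$-measurable. The sum

$$\sum_i\mathbb 1\Big\{\sum_{t\le i}c(A_t)\le T\Big\}\big(\xi_i-\mathbb E[\xi_i|\mathcal F_{i-1}]\big)$$

therefore has mean zero and variance at most $\bar\xi^{\,2}T'$. It exceeds $\delta T$ on the event in (18), so Chebyshev's inequality applies.

### B. Proof of (16) in Cases 3 and 4

All values of $d$ are finite, so no reset occurs. Thus $\Phi(S_n,Z^n)$ is the number of $i$ with $B_i\ne\mathbf 0$. By (17) and Markov's inequality, with probability at least $1-\eta/4$,

$$\Phi(S_n,Z^n)\le\frac{4C'}{\eta}\prod_{i=1}^nr_i^{-1}.\tag{19}$$

In Case 4 every $r_i$ equals $1$. So (16) holds with $t_n=T'+4C'/\eta=O(C_n)=o(n)$.

In Case 3 the variable $\xi_i=-\ln r_i$ is bounded, vanishes when $A_i=\mathbf 0$, and has conditional mean $d(A_i,B_i)\le\rho\,c(A_i)$. By (18) and (14), the product in (19) is at most $n^{1-\delta}$ on $\mathcal E$, up to an event of vanishing probability. So (16) holds with $t_n=T'+(4C'/\eta)n^{1-\delta}$. This is $o(n)$, because (14) gives $C'=O(\ln n)$.

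### C. Proof of (16) in Case 2

*The number of resets:* A reset at time $i$ has conditional probability $q(A_i,B_i)\le\sigma c(A_i)$, and it is impossible when $A_i=\mathbf 0$. Apply (18) to the reset indicators. Up to an event of vanishing probability, at most $J=\lfloor(\sigma+\delta)T\rfloor$ resets occur on $\mathcal E$.

*One supermartingale per reset:* Let $\tau_0=0$. For $j\ge1$, let $\tau_j$ be the time of the $j$-th reset, or $n$ if there is none. For $0\le j\le J$, define

$$G^{(j)}_i=\begin{cases}L_i\,\Phi(Y^i,Z^i),&i\le\tau_j,\\[1mm] L_{\tau_j}\Big(\prod_{\tau_j<t\le i}r_t\Big)\Phi(S_i,Z^i),&i>\tau_j.\end{cases}$$

If $\tau_j<n$, then $S_{\tau_j}=Y^{\tau_j}$, so the two expressions agree at $i=\tau_j$.

The event $\{i\le\tau_j\}$ belongs to $\mathcal F_{i-1}$. On it, the supermartingale inequality at step $i$ follows from Lemma 2. This is where we use $v_0=v_1$, which makes $L_i$ and $\Phi$ refer to the same sources. On its complement, the inequality follows from (17).

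Each $G^{(j)}$ is thus a nonnegative supermartingale with initial value at most $C'$. By the maximal inequality and a union bound, with probability at least $1-\eta/4$,

$$G_i^{(j)}\le\Lambda:=4(J+1)C'/\eta\qquad\text{for all }i\le n,\ j\le J.\tag{20}$$

With probability at least $\eta/2$, therefore, $\mathcal E$ and (20) hold and at most $J$ resets occur. We work on this event, on which $\tau_{J+1}=n$.

*Growth between resets:* Fix $j\le J$ with $\tau_j<n$, and let $i=\tau_{j+1}-1$. No reset occurs in $(\tau_j,i]$. The history $(S_i,Z^i)$ thus determines all inputs $B_t$ with $\tau_j<t\le\tau_{j+1}$, and $\Phi(S_i,Z^i)$ is at least the number of nonzero ones among them.

At most $T'$ of the factors $r_t$ differ from $1$, so $\prod_{\tau_j<t\le i}r_t\ge\gamma^{T'}$. Combining this with (15) and (20) gives

$$N_{\tau_{j+1}}\le N_{\tau_j}+T'+\Lambda\,\gamma^{-N_{\tau_j}-T'}.\tag{21}$$

This inequality is trivial if $\tau_j=n$.

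*Solving the recursion:* Let $s_j=\max\{N_{\tau_j},T',\Lambda,1\}$ and $b=2+2\ln(1/\gamma)$. By (21),

$$s_{j+1}\le3s_j\gamma^{-2s_j}\le e^{bs_j}.$$

Since $2b\le e^{b}\le e^{bs_j}$, it follows that $2bs_{j+1}\le e^{2bs_j}$. Each step therefore raises $\log^*(2bs_j)$ by at most one, and

$$\log^* N_n\le J+1+\log^*(2bs_0).$$

By (14), $J\le(1-\delta)\log^* n$ and $s_0=O\big((\log^* n)^2\big)$. For large $n$ the right-hand side is thus at most $\log^* n-2$, which implies $N_n\le\ln n$. So (16) holds with $t_n=\ln n$, and Lemma 3 is proved. ∎

### D. Concluding the Proof

Let $\mathcal G_n=\{(u,v):\mathsf E_{u,v}[K]\le2C_n/\eta\}$. By (2) under $\mathcal H=1$ and Markov's inequality, $Q_{UV}^n(\mathcal G_n)\ge1-\eta/2$.

*Cases 3 and 4:* Let $\mathcal A_n$ be the projection of $\mathcal G_n$ onto its first coordinate, so that $Q_U^n(\mathcal A_n)\ge1-\eta/2$. Lemma 3 applies to every $(u_1,v_0)\in\mathcal A_n\times\mathcal B_n$, with suitable $u_0$ and $v_1$. Let $\pi$ attain $E_3$. Its marginals are $Q_U$ and $P_V$, so (9) gives $\pi^n(\mathcal A_n\times\mathcal B_n)\ge\eta/2$. By Stein's lemma,

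$$\beta_n\ge\tfrac\eta2\gamma^{t_n}\,Q_{UV}^n(\mathcal A_n\times\mathcal B_n)\ge e^{-nE_3-o(n)}.$$

*Case 2:* Since $P_V=Q_V$, Inequality (9) shows that the pairs $(u,v)\in\mathcal G_n$ with $v\in\mathcal B_n$ have $Q_{UV}^n$-probability at least $\eta/2$. Lemma 3 applies to each of them with $u_1=u$ and $v_0=v_1=v$. Hence $\beta_n\ge(\eta/2)^2\gamma^{\ln n}$, and the exponent is $0=E_3$.

In all three cases $\theta^\star_{\rm both}\le E_3$. Together with Theorem 1, this gives $\theta^\star_{\rm both}=\underline\theta$. ∎

## References

[1] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, pp. 533–542, 1986.

[2] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 33, pp. 759–772, 1987.

[3] H. Shalaby and A. Papamarcou, "Multiterminal detection with zero-rate data compression," *IEEE Trans. Inf. Theory*, vol. 38, pp. 254–267, 1992.

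[4] G. Katz, P. Piantanida, and M. Debbah, "Collaborative distributed hypothesis testing," arXiv:1604.01292, 2016.

[5] S. Sreekumar and D. Gündüz, "Distributed hypothesis testing over discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 66, pp. 2044–2066, 2020.

[6] S. Salehkalaibar and M. Wigger, "Distributed hypothesis testing based on unequal-error protection codes," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[7] A. Bounhar, M. Sarkiss, and M. Wigger, "Distributed detection under stringent resource constraints," arXiv:2601.07989, 2026.

[8] I. Salihou Adamou and M. Wigger, "Distributed detection under a covertness constraint," arXiv:2601.09837, 2026.

[9] A. J. Kramer, "Improving communication reliability by use of an intermittent feedback channel," *IEEE Trans. Inf. Theory*, vol. 15, 1969.

[10] R. G. Gallager and B. Nakiboğlu, "Variations on a theme by Schalkwijk and Kailath," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

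[11] Y.-H. Kim, A. Lapidoth, and T. Weissman, "Error exponents for the Gaussian channel with active noisy feedback," arXiv:0909.4203, 2009.

[12] M. V. Burnashev and H. Yamamoto, "On zero-rate error exponent for BSC with noisy feedback," arXiv:0808.2092, 2008.

[13] M. Asadi and N. Devroye, "The adaptive zero-error capacity for a class of channels with noisy feedback," arXiv:1704.01215, 2017.

[14] S. Salehkalaibar and M. Wigger, "Distributed hypothesis testing with variable-length coding," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, pp. 681–694, 2020.

[15] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[16] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.
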